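\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\erc}{erc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Recovery Covers: Greedy Pursuit in the\\ Optimal Dimension of Basis Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a signal $y=Ax\in\mathbb R^d$ be a combination of $k$ out of $n$ atoms, which need not have unit norm. For a well-chosen atom set, Basis Pursuit (BP) recovers every such representation in dimension $d$ of order $k\log(n/k)$. The Exact Recovery Condition (ERC) guarantees more, since it also controls every greedy pursuit, but the usual ways of enforcing it need $d$ of order $k^2$. Plumbley observed that it is enough for the support to be \emph{covered} by a larger support satisfying ERC, and asked whether this is useful. We show that it closes the gap to BP. We construct atom sets with $d=O(k\log n)$ in which every $k$ atoms have a cover, with an arbitrarily small recovery coefficient. This order is optimal for $2\le k\le n^{1-c}$. If $d$ auxiliary atoms are allowed which do not occur in the signal, then the optimal order $k\log(en/k)$ is reached for all $k$ and $n$. The covers are polynomially conditioned, so even plain Matching Pursuit recovers every $k$-sparse vector to any given accuracy in polynomially many steps. We also show that a support with a cover has a unique least one, which can be found in polynomial time.
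\end{abstract}

\begin{IEEEkeywords}
Sparse representations, Exact Recovery Condition (ERC), Matching Pursuit (MP), Basis Pursuit (BP), polytopes, expander graphs.
\end{IEEEkeywords}

\section{Introduction}

Let $A=[a_1,\dots,a_n]$ be a real $d\times n$ matrix of nonzero atoms, and let $y=Ax_0$, where $x_0$ has at most $k$ nonzeros. We wish to find $x_0$ from $y$. As in \cite{Plumbley}, the atoms may have different norms.

Basis Pursuit (BP) \cite{CDS} solves the linear program
\begin{equation}
\min_x\|x\|_1\quad\text{such that}\quad Ax=y.\tag{P1}\label{P1}
\end{equation}
It succeeds for all $k$-sparse $x_0$ exactly when the polytope $P=\conv\{\pm a_i\}$ has $2n$ vertices and is $k$-neighbourly \cite{Donoho}. The dimension needed for this is known. Order $k\ln(en/k)$ is sufficient \cite{CT,LN}. Conversely, recovery of all $2s$-sparse vectors forces $d\ge s\ln(n/4s)/\ln9$ \cite[Theorem 10.11]{FR}. Since also $d\ge k$, for $k\ge2$ we must have
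\begin{equation}
d\ge c\,k\ln(en/k)\label{lower}
\end{equation}
with an absolute constant $c>0$.

Greedy pursuits instead repeatedly select an atom maximizing $|a_j^Tr|$, where $r$ is the current residual. Matching Pursuit (MP) \cite{MZ} then changes only the coefficient of that atom, while Orthogonal Matching Pursuit (OMP) \cite{PRK} refits all the selected atoms. The basic guarantee for this family is Tropp's. For a set $T$ of atoms with submatrix $A_T$, put
\[
\erc(T)=\max_{j\notin T}\|A_T^\dag a_j\|_1 ,
\]
where an empty maximum is zero. We say that $T$ satisfies the \emph{Exact Recovery Condition} (ERC) if $A_T$ has full column rank and $\erc(T)<1$.

\begin{theorem}[Tropp \cite{Tropp}; Gribonval and Vandergheynst \cite{GV}]\label{thm:tropp}
If $T$ satisfies ERC and $x_0$ is supported in $T$, then BP and OMP recover $x_0$, and MP selects only atoms of $T$ and converges exponentially.
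\end{theorem}

For unit-norm atoms, all supports of size $k$ satisfy ERC when the coherence is below $1/(2k-1)$ \cite{Tropp}. If $n\ge2d$, such a coherence requires $d$ to be at least of order $k^2$, far above \eqref{lower}.

\subsection{Eventual recovery for general atom sets}

In his study of the polar polytope of $P$, Plumbley \cite{Plumbley} noticed that a support $S$ may fail ERC although a superset $T$ satisfies it. We call any $T\supseteq S$ satisfying ERC a \emph{cover} of $S$. When there is a cover, OMP may select some wrong atoms, but it finds $x_0$ `eventually', within $|T|$ steps. Plumbley left open how often this happens and whether the notion is useful.

Mailh\'e, Sturm and Plumbley \cite{MSP,SMP} later showed that OMP can indeed succeed on a support and fail on a subset of it. They also showed that success on \emph{all} supports of one size passes down to smaller sizes. Any gain must therefore come from covers chosen to suit the support. Javanmard and Montanari \cite{JM} used a related superset condition, for one sign pattern at a time, to analyse the Lasso.

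Some particular greedy algorithms are known to reach the order \eqref{lower} by other routes. Under restricted isometry, OMP terminates in $O(k)$ steps \cite{Zhang,CDD}, and there are modified pursuits which prune their iterates or use special updates \cite{NT,IR}. These arguments rely on the update rule. They do not confine an algorithm such as MP, which may run for ever, to a linearly independent set of atoms. The published conditions we know of for uniform recovery by plain MP pass through ERC, and have been verified only in quadratic dimension.

Our main result is that covers exist in the dimension of BP.

\begin{theorem}[Covers in optimal dimension]\label{thm:main}
For every $\theta\in(0,1)$ there is a constant $C$ such that the following hold for all $n\ge2$ and $1\le k\le n$.
\begin{enumerate}
\item[(a)] There is a $d\times n$ matrix $A$ with $d\le Ck\ln n$ in which every nonempty set of at most $k$ atoms has a cover $T$ with $\erc(T)\le\theta$.
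\item[(b)] There is a $d\times(n+d)$ matrix $A$ with $d\le Ck\ln(en/k)$ in which every nonempty set of at most $k$ of the first $n$ atoms has a cover $T$ with $\erc(T)\le\theta$.
\end{enumerate}
In both cases the atoms have norm less than $1$, and the least singular value of $A_T$ is at least $n^{-C}$.
\end{theorem}

By Theorem \ref{thm:tropp} and \eqref{lower}, part (a) is optimal up to a constant factor for $2\le k\le n^{1-c}$, for any fixed $c>0$. Part (b) is optimal for all $k\ge2$, including sparsity proportional to the dimension. Thus, for the best atom sets, the whole family of greedy pursuits needs no more measurements in order than BP does. The construction uses the freedom to give the atoms unequal norms.

Section \ref{sec:geom} describes the geometry of covers. Section \ref{sec:atoms} constructs the atoms, Section \ref{sec:cover} chooses the covers, and Section \ref{sec:erc} verifies ERC for them. We then turn to unit-norm dictionaries and to the consequences for Matching Pursuit algorithms.

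\section{Polytopes and Covers}\label{sec:geom}

\subsection{Geometry of a cover}

Let $A_T$ have full column rank. Any $c\in\spn A_T$ satisfies $a_j^Tc=\ip{A_T^\dag a_j}{A_T^Tc}$, and $A_T^Tc$ can be any vector. So $\erc(T)\le\theta$ if and only if
\begin{equation}
|a_j^Tc|\le\theta\,\|A_T^Tc\|_\infty\qquad\text{for all }j\notin T,\ c\in\spn A_T .\label{dual}
\end{equation}
This is the picture of ERC given in \cite{Plumbley}. The relative polar of the cross-polytope $P_T=\conv\{\pm a_i:i\in T\}$ lies in the polar polytope $P^*$, and keeps away from the facets belonging to other atoms. On the primal side, $P_T$ is both a section and an orthogonal projection of $P$. Theorem \ref{thm:main}(a) therefore gives polytopes in which any $k$ vertices lie in a cross-polytope of this kind, with $k$ of order $d/\ln n$.

\subsection{The least cover}

No search over supersets is needed to find a cover. Start with $T=S$. As long as $A_T$ has full column rank and $\erc(T)\ge1$, add to $T$ an atom $j\notin T$ maximizing $\|A_T^\dag a_j\|_1$.

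\begin{theorem}\label{thm:least}
If $S$ has a cover, this procedure ends with a cover that is contained in every cover of $S$. Otherwise it ends with a linearly dependent set. It adds at most $d$ atoms.
\end{theorem}

\begin{proof}
Suppose that the current set $T$ lies in a cover $T'$ and that $M=\erc(T)\ge1$. Then $\|A_T^\dag a_i\|_1\le M$ for every atom $i$. For $j\notin T'$ we have $A_T^\dag a_j=A_T^\dag A_{T'}A_{T'}^\dag a_j$, and so
\[
\|A_T^\dag a_j\|_1\le M\erc(T')<M .
\]
The added atom therefore belongs to $T'$. Hence the procedure stays inside every cover, and retains full rank if a cover exists. The other statements follow from the stopping rule.
\end{proof}

The added atom $j$ is a greedy choice for the residual $(A_T^\dag)^T\sign(A_T^\dag a_j)\in\spn A_T$. So the least cover is exactly the closure of $S$ under greedy selection from the span of the atoms already held.

\subsection{Gaussian atoms}

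The standard random atom sets have no large covers, so Theorem \ref{thm:main} needs a special construction.

\begin{lemma}\label{lem:gauss}
Let $n\ge2d$ and let the atoms be independent $N(0,I/d)$ vectors. With probability at least $1-2^{-n}-ne^{-d/2}$, no set of $9\sqrt d$ or more atoms satisfies ERC.
\end{lemma}

\begin{proof}
Each atom has norm above $2$ with probability at most $e^{-d/2}$. Fix $T$ of size $m$ with $9\sqrt d\le m\le d$, and condition on its atoms, assumed to have norms at most $2$. Then $P_T$ has volume at most $4^m/m!$. The projection of another atom falls in $P_T$ with probability at most $(d/2\pi)^{m/2}4^m/m!\le2^{-m}\le1/16$. At least $n/2$ independent atoms must do so, which has probability at most $4^{-n}$. There are at most $2^n$ sets $T$.
\end{proof}

\section{A Layered Atom Set}\label{sec:atoms}

We use cascades of expander graphs, an idea from the codes of Spielman \cite{Spielman} and Luby et al.\ \cite{Luby}. We also borrow from combinatorial sparse recovery \cite{GSTV,IR} the idea of isolating most of the remaining nonzeros in each round of hashing. In those works the rounds are carried out by a purpose-built decoder. Here a single orthogonal projection has to carry them out, with $\ell_1$ norm below one.

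\subsection{Parameters}

Put $\eps=\theta/140$ and $\beta=\eps^{-3}$. Fix an even integer $b\ge144\eps^{-4}$ and put $D=b^{10}$. Let $Q$ be a multiple of $b$ that is sufficiently large in terms of $\eps$ and $b$, and put $\omega=\eps^7/(8D^2Q)$. All these constants depend only on $\theta$. We prove both parts of Theorem \ref{thm:main} together, taking $\kappa=1$ for (a) and $\kappa=4$ for (b).

Given an integer $L\ge1$, define
\[
L_0=0,\qquad L_p=\min\{L,\ L_{p-1}+1+\lfloor L_{p-1}/2\rfloor\},
\]
stopping at the first index $J$ with $L_J=L$. For $1\le p\le J$ we have
\begin{equation}
p\le L_{p-1}+1\le L_p\le1+\tfrac32L_{p-1},\qquad L_p<2^p,\qquad \textstyle\sum_pL_p=O(L).\label{Lp}
\end{equation}
For $0\le\ell\le L$, let $p(\ell)$ be the least $p\ge0$ with $L_p\ge\ell$. Put $k_p=\kappa^{J-p}D^L$ for $0\le p\le J$. After enlarging $k$ by a factor of at most $4D$, we can choose $L$ so that $k=k_0$. Finally put
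\[
\Lambda=1+\ln(1+n/k),\qquad \Lambda_p=\lceil2^{-L_{p-1}}\Lambda\rceil,\qquad N_p=Q^2\Lambda_pk_p .
\]

\subsection{Cascades}

For $1\le p\le J$, \emph{cascade} $p$ consists of layers $(p,s)$, $-p\le s\le L_p$, each with $N_p$ nodes. The nodes are the coordinates of $\mathbb R^d$. By \eqref{Lp},
\[
d\le3Q^2\sum_pL_p(1+2^{-L_{p-1}}\Lambda)k_p=
\begin{cases}O(k\Lambda+kL)&\text{if }\kappa=1,\\ O(k\Lambda)&\text{if }\kappa=4.\end{cases}
\]
These are the bounds claimed in Theorem \ref{thm:main}. When working in one cascade we often drop the subscript $p$.

Layer $s-1$ is joined to layer $s$ by a bipartite graph of degree $\Delta_s$, where $\Delta_s=b$ for $s\le L_{p-1}$ and $\Delta_s=D$ for $s>L_{p-1}$. By Friedman's theorem \cite{Friedman}, for each even $\Delta\ge4$ and all large $N$ there is a simple $\Delta$-regular graph on $N$ vertices whose nontrivial eigenvalues have modulus at most $3\sqrt\Delta$. Let $E_s$ be the adjacency matrix of such a graph with $\Delta=\Delta_s$. Our bipartite graph has matrix $E_s\Pi_s$, where $\Pi_s$ is a permutation chosen below. The matrix $R_s=E_s\Pi_s/\Delta_s$ is doubly stochastic, and
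\begin{equation}
\|R_sf\|_2,\ \|R_s^Tf\|_2\le\tfrac14\eps^2\|f\|_2\qquad\text{whenever $f$ has mean zero.}\label{gap}
\end{equation}

For a node $\rho$ of the first layer, let $\phi_{\rho,s}(h)$ be the number of forward paths from $\rho$ to node $h$ of layer $s$. The total $\nu_s=\|\phi_{\rho,s}\|_1$ does not depend on $\rho$. Define
\[
\tau_{p,s}=\begin{cases}D^s&s\ge L_{p-1},\\ D^{L_{p-1}}b^{\,s-L_{p-1}}&s\le L_{p-1},\end{cases}
\qquad \sigma_{p,s}=Q\Lambda_p\tau_{p,s},\qquad \pi_p=\sigma_{p,-p}.
\]
Then $\pi_p$ is an integer, and
\begin{equation}
\pi_p\ge Q\Lambda_p\,b^{\,8L_{p-1}-1},\qquad \pi_p\nu_s=\sigma_{p,s}\le N_p/Q.\label{pi}
\end{equation}

We choose the permutations so that, in every layer,
\begin{equation}
\frac1N\sum_\rho\Big(\frac{\|\phi_{\rho,s}\|_2^2}{\nu_s}-1\Big)\le\frac4Q .\label{self}
\end{equation}
To see that this is possible, take them independent and uniform. The matrix $E_s^TE_s$ has diagonal entries $\Delta_s$, and its other entries average at most $\Delta_s^2/N$. Hence
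\[
\mathbb E\|\phi_{\rho,s}\|_2^2\le\Delta_s\,\mathbb E\|\phi_{\rho,s-1}\|_2^2+\nu_s^2/N .
\]
The left side of \eqref{self} is therefore a nonnegative variable with expectation at most $2\nu_s/N$. These expectations sum over $s$ to at most $4/Q$, so a suitable choice exists.

\subsection{The atoms}

There is one \emph{auxiliary} atom for each node, and there are $n_0$ \emph{principal} atoms. In part (b) we take $n_0=n$. In part (a) we take $n_0=n-d$; if $d\ge n$, the matrix $\frac12I_n$ already proves the claim.

Each principal atom has $\pi_p$ \emph{pins} in cascade $p$. Each pin $e$ is attached to a node $\rho_e$ of the first layer, to be chosen in Lemma \ref{lem:pins}. Write $\phi_{e,s}=\phi_{\rho_e,s}$, and let
\[
q_{i,p,s}=\frac1{\sigma_{p,s}}\sum_{e\text{ a pin of }i}\phi_{e,s}.
\]
This is a probability vector on layer $(p,s)$, and $q_{i,p,s}=R_sq_{i,p,s-1}$. The layers carry decreasing weights
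\[
w_{1,-1}=1,\qquad w_{p,s}=\omega\,w_{p,s-1},\qquad w_{p,-p}=\omega^{L_{p-1}+1}w_{p-1,L_{p-1}} .
\]
The smallest weight is $\omega^{O(L)}=n^{-O(1)}$.

Let $x$ hold the principal coefficients and $z=(z_{p,s})$ the auxiliary ones. We define $A$ by giving the block of $A(x,z)$ in each layer:
\begin{equation}
[A(x,z)]_{p,s}=w_{p,s}\cdot\begin{cases}
\eps^{p}\sum_ix_iq_{i,p,-p}-z_{p,-p}&s=-p,\\[2pt]
\eps^{-1}R_sz_{p,s-1}-z_{p,s}&s>-p.
\end{cases}\label{A}
\end{equation}
All atoms have norm less than $2$. Dividing $A$ by $2$ at the end does not affect ERC.

\subsection{Visualizing the construction}

An auxiliary atom removes the content of its node and passes it to the next layer. There the content is larger by a factor $1/\eps$ in $\ell_1$, but has much less Euclidean weight.

Suppose that a cover contains a principal atom $i$, together with the auxiliary atoms on all its paths before layer $(p(\ell),\ell)$. Least squares then reads the coefficient of $i$ essentially from that layer, and we say that $i$ has level $\ell$. Its content there has mass $\eps^{-\ell}$, while the auxiliary coefficients used on the way have mass $O(\eps^{1-\ell})$. This ratio makes the recovery coefficient small.

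The reading is reliable if most paths of $i$ end at nodes that nothing else uses. If they do not, we raise the level of $i$. Doing so adds atoms to the cover and may disturb other principal atoms. The main task is to show that this process stops, even when the support contains auxiliary atoms.

\section{Choosing the Cover}\label{sec:cover}

\subsection{A potential on the nodes}

Fix a cascade. For a nonnegative function $g=(g_s)$ on its nodes, define $\psi=\psi[g]$ by
\begin{equation}
\psi_s=g_s+\big(\eps^{-2}R_{s+1}^T\psi_{s+1}+\eps^4R_s\psi_{s-1}-1\big)_+ .\label{psi}
\end{equation}
Terms referring to missing layers are zero. Positive parts, minima and inequalities between vectors are taken entrywise.

\begin{lemma}\label{lem:psi}
Equation \eqref{psi} has a unique solution. It is nondecreasing and convex in $g$, and has the following properties.
\begin{enumerate}
\item[(i)] If $g\le2$, then $\psi[g]\le4\beta^{2L_p}$.
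\item[(ii)] If $0\le g-g'\le2$, and $g=g'$ in all layers after $\ell$, then $\psi_\ell[g]\le\psi_\ell[g']+g_\ell-g'_\ell+8\eps$.
\item[(iii)] If $\|g_s\|_2\le G\le\eps^2\sqrt N/4$ for all $s$, then $\|\psi_s[g]\|_2\le2G$ for all $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the norm $\|\psi\|_*=\max_s\beta^s\|\psi_s\|_\infty$, the positive part in \eqref{psi} has Lipschitz constant $\eps^{-2}/\beta+\eps^4\beta=2\eps$. So the solution is unique, and is the limit of the iterates from zero. Each iterate is nondecreasing and convex in $g$. Moreover
\[
\|\psi[g]-\psi[g']\|_*\le2\|g-g'\|_* .
\]
Taking $g'=0$ gives (i), since $L_p-s\le2L_p$. In (ii) the right side is at most $4\beta^\ell$, so the positive parts in layer $\ell$ differ by at most $8\eps$.

For (iii), suppose that an iterate has norm at most $2G$ in every layer. Its mean in each layer is then at most $\eps^2/2$, so the means contribute at most $1$ inside the bracket in \eqref{psi}. By \eqref{gap}, the positive part has norm at most $(\eps^{-2}+\eps^4)(\eps^2/4)\,2G\le G$. The next iterate thus has norm at most $2G$ in every layer.
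\end{proof}

\subsection{Levels and interference}

Let $S$ be a set of at most $k$ atoms, all of them principal if $\kappa=4$. A \emph{level function} $\lambda$ gives each principal atom a level in $\{0,\dots,L\}$. We call it \emph{admissible} if
\[
\#\{i:\lambda(i)\ge\ell\}\le K_\ell:=k_{p(\ell)}D^{2-\ell}\qquad(1\le\ell\le L).
\]
Let $\lambda$ be admissible and put $X=\{i:\lambda(i)\ge1\}$. An atom and its pins are \emph{active} in cascade $p$ if its level exceeds $L_{p-1}$. We write $\lambda(e)$ for the level of the atom owning pin $e$. In cascade $p$, define
\begin{equation}
m_s=\sum_{e\text{ active},\ \lambda(e)\ge s}\phi_{e,s},\qquad
\zeta_{-p}=\frac{\Lambda_pk_p}{K_1}\sum_{i\in X}q_{i,p,-p},\qquad
\zeta_s=\frac12R_s\zeta_{s-1}+\frac{m_s}{2D^2Q}\quad(s>-p).\label{zeta}
\end{equation}
Admissibility gives $\|m_s\|_1\le D^2Q\Lambda_pk_p=D^2N/Q$, and hence $\|\zeta_s\|_1\le\Lambda_pk_p$. Let $Z_s$ be the set of nodes in layer $s$ where $\zeta_s>1$ or whose auxiliary atom lies in $S$. Then $|Z_s|\le2\Lambda_pk_p$.

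Put $\chi(e,s)=2$, $1$ or $0$ according as $s<\lambda(e)$, $s=\lambda(e)$ or $s>\lambda(e)$. For a set $\mathcal E$ of pins of the cascade, let
\[
g_s^{\mathcal E}=\min\Big\{2,\sum_{e\in\mathcal E\text{ active}}\chi(e,s)\,\phi_{e,s}\Big\}.
\]
Define $g=\min\{2,\ g^{\mathcal E}+2\cdot\one_Z\}$, where $\mathcal E$ is the set of all pins. Define $g^{-e}$ in the same way, with the pin $e$ left out.

For any $\mathcal E$ we have $\|g_s^{\mathcal E}\|_2^2\le4\|m_s\|_1$. Since $Q$ is large, Lemma \ref{lem:psi}(iii) gives
\begin{equation}
\frac1N\|\psi_s[3g^{\mathcal E}]\|_1\le\frac{12D}{\sqrt Q},\qquad
\|\psi_s[6\cdot\one_Z]\|_2\le12\sqrt{2\Lambda_pk_p}.\label{small}
\end{equation}

The \emph{interference} of a pin $e$, active or not, in layer $s$ is
\[
I_{e,s}=\nu_s^{-1}\big\langle\phi_{e,s},\ \psi_s[g^{-e}]+\one_{\{\phi_{e,s}\ge2\}}\big\rangle .
\]
It is nondecreasing in $\lambda$, and by Lemma \ref{lem:psi}(i) it is at most $V:=5\beta^{2L_p}$. A principal atom is \emph{disturbed} in layer $(p,s)$ if the average interference of its $\pi_p$ pins there exceeds $3\eps$.

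\begin{lemma}\label{lem:pins}
The pins can be attached so that, for every $S$, every admissible $\lambda$ and every layer $(p,s)$, fewer than $B_{p,s}:=k_p/\tau_{p,s}$ atoms are disturbed in that layer.
\end{lemma}

\begin{proof}
Attach the pins independently and uniformly. Fix a layer $(p,s)$, drop its subscripts, and order the pins of the cascade. Note that $B$ is a positive integer and $B\sigma=Q\Lambda_pk_p=N/Q$.

\emph{Step 1: a fixed level function.} Fix $\lambda$ and a set of $B$ principal atoms, and let $\mathcal Y$ be the set of their $B\pi$ pins. Write $g^{<e}$ and $g^{>e}$ for $g^{\mathcal E}$ when $\mathcal E$ consists of all pins before $e$ and after $e$, respectively. For $e\in\mathcal Y$, define the nonnegative variables
\begin{align*}
W_e&=\nu^{-1}\Big\langle\phi_e,\ \psi_s[3g^{<e}]+(\phi_e-1)+2\sum_{e'\in\mathcal Y,\ e'<e}\phi_{e'}\Big\rangle,\\
W'_e&=\nu^{-1}\big\langle\phi_e,\ \psi_s[3g^{>e}]\big\rangle .
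\end{align*}
They do not depend on $S$. The expectation of $\phi_e/\nu$ is the uniform distribution. So by \eqref{self} and \eqref{small}, the expectation of $W_e$ given the earlier pins is at most $12D/\sqrt Q+6/Q\le\eps/4$. The same bound holds for $W'_e$ given the later pins.

We now use $\exp(t)\le1+2t$ on $[0,1]$, exposing the pins in forward order for $W$ and in reverse order for $W'$. Markov's inequality shows that
\begin{equation}
\sum_{e\in\mathcal Y}\min(V,W_e)\le\eps B\pi\quad\text{and}\quad\sum_{e\in\mathcal Y}\min(V,W'_e)\le\eps B\pi\label{good}
\end{equation}
except with probability at most $2\exp(-\eps B\pi/2V)$.

\emph{Step 2: all level functions.} Put $\Gamma=(2b^5)^{L_{p-1}}$. The constants $c_1,C_1,C_2$ below do not depend on $Q$. By \eqref{Lp}, \eqref{pi} and $b\ge2\beta$,
\[
\eps B\pi/2V\ge c_1QB\Lambda\Gamma .
\]
The variables $W_e,W'_e$ depend on $\lambda$ only through the active atoms and their levels truncated at $L_p+1$. There are at most $K=k_pD^{1-L_{p-1}}$ active atoms, and $K\le D^2b^{5L_{p-1}}B$. Both $k/K$ and $k/B$ are at most $(4D)^{L_p}$. The number of sets of at most $K$ principal atoms is at most $\binom{n+K}{K}$, and similarly for $B$. So the logarithm of the number of cases in Step 1 is at most
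\[
C_1(K+B)(\Lambda+L_p)\le C_2B\Lambda\Gamma .
\]
Cascade $p$ has at most $5\cdot2^{L_{p-1}}$ layers. For large $Q$ the failure probabilities therefore sum to less than $1$. Fix pins for which \eqref{good} holds in every case.

\emph{Step 3: the support.} We have $g^{-e}\le g^{<e}+g^{>e}+2\cdot\one_Z$. Monotonicity and convexity of $\psi$, together with $I_e\le V$, give
\[
I_e\le\min(V,W_e)+\min(V,W'_e)+\one_{\{W_e<V\}}\,\nu^{-1}\ip{\phi_e}{\psi_s[6\cdot\one_Z]} .
\]
Let $\mathcal Y'=\{e\in\mathcal Y:W_e<V\}$. Expanding the square and using \eqref{good},
\[
\Big\|\sum_{e\in\mathcal Y'}\phi_e\Big\|_2^2\le\nu\sum_{e\in\mathcal Y'}(1+W_e)\le2B\sigma .
\]
By Cauchy--Schwarz and \eqref{small}, the last term in the bound for $I_e$ has average over $\mathcal Y$ at most
\[
\sqrt{2/(B\sigma)}\cdot12\sqrt{2\Lambda_pk_p}=24/\sqrt Q\le\eps .
\]
Thus $I_e$ has average at most $3\eps$ over $\mathcal Y$, and the $B$ atoms cannot all be disturbed.
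\end{proof}

The matrix $A$ is now fixed, independently of $S$.

\subsection{A consistent choice of levels}

We say that a principal atom \emph{fails at level} $\ell\in\{0,\dots,L\}$ if it is disturbed in one of the layers
\[
(p(\ell)+j,\ \ell-j),\qquad j\ge0,\quad 1\le p(\ell)+j\le J .
\]

\begin{lemma}\label{lem:fixed}
For every $S$ there is an admissible $\lambda$ such that $X$ contains the principal atoms of $S$, and no atom $i$ fails at level $\lambda(i)$.
\end{lemma}

\begin{proof}
Let $\lambda$ be admissible. For $p=p(\ell)+j$ with $j\ge1$, we have $L_{p-1}-\ell\ge j-1$, and so
\[
B_{p,\ell-j}=k_pD^{-\ell}b^{\,j-9(L_{p-1}-\ell)}\le k_{p(\ell)}D^{-\ell}b^{\,9-8j}.
\]
For $j=0$ we have $B_{p(\ell),\ell}=k_{p(\ell)}D^{-\ell}$. By Lemma \ref{lem:pins}, at most $3b\,k_{p(\ell)}D^{-\ell}$ atoms fail at level $\ell$. None fails at level $L$, because the only layer tested is $(J,L)$ and $B_{J,L}=1$.

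Let $\lambda'(i)$ be the least $\ell\ge\one_{\{i\in S\}}$ such that $i$ fails at none of the levels $\ell,\dots,L$. If $\lambda'(i)\ge\ell\ge1$, then either $i$ fails at some level at least $\ell-1$, or $\ell=1$ and $i\in S$. Hence
\[
\#\{i:\lambda'(i)\ge\ell\}\le(1+6b)\,k_{p(\ell-1)}D^{1-\ell}\le28b\,k_{p(\ell)}D^{1-\ell}\le K_\ell .
\]
So $\lambda\mapsto\lambda'$ is a nondecreasing map of the finite set of admissible functions to itself. Its iterates from $\lambda=0$ increase to a fixed point, which has the required properties.
\end{proof}

Fix this $\lambda$, write $\psi=\psi[g]$ in each cascade, and set
\[
H=\{\text{nodes where }\psi\ge2\},\qquad T=X\cup H ,
\]
identifying nodes with their auxiliary atoms. Since $Z\subseteq H$, we have $S\subseteq T$ and $\zeta\le1$ outside $H$.

\begin{lemma}\label{lem:props}
Let $i$ be a principal atom, with level $\ell$.
\begin{enumerate}
\item[(i)] If $i$ is active in cascade $p$ and $s<\ell$, then $q_{i,p,s}$ is supported in $H$. Outside $H$ we have $m_s\le1$.
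\item[(ii)] If $\ell\ge1$ and $q=q_{i,p(\ell),\ell}$, then $\ip q{\one_H}\le11\eps$ and $\ip q{\psi\one_H}\le22\eps$.
\item[(iii)] If $j\ge1$ and $p=p(\ell)+j\le J$, then $\ip{q_{i,p,\ell-j}}{\psi}\le3\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\psi\ge g$. In (iii) the pins of $i$ are inactive, so $g^{-e}=g$, and $i$ is not disturbed in the layer concerned.

For (ii), Lemma \ref{lem:psi}(ii) gives $\psi_\ell\le\psi_\ell[g^{-e}]+\min(2,\phi_{e,\ell})+8\eps$ for each pin $e$ of $i$. Therefore $\nu_\ell^{-1}\ip{\phi_{e,\ell}}{\psi_\ell}\le1+I_{e,\ell}+8\eps$. Averaging over the pins gives $\ip q{\psi-1}\le11\eps$. Now $\psi\ge1$ on the support of $q$, while on $H$ we have $1\le\psi-1$ and $\psi\le2(\psi-1)$.
\end{proof}

\section{Exact Recovery Condition for the Cover}\label{sec:erc}

We complete the proof of Theorem \ref{thm:main} by checking the polar form \eqref{dual} of ERC. Let $c=A(x,z)$, with $x$ supported in $X$ and $z$ in $H$, and put $\alpha=\|A_T^Tc\|_\infty$. Write $u_{p,s}=w_{p,s}c_{p,s}$. By \eqref{A}, an auxiliary atom $h$ in layer $s$ and a principal atom $i$ have correlations
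\begin{equation}
a_h^Tc=\big(\eps^{-1}R_{s+1}^Tu_{s+1}-u_s\big)(h),\qquad
a_i^Tc=\sum_p\eps^p\ip{q_{i,p,-p}}{u_{p,-p}}.\label{corr}
\end{equation}
For $i\in X$, with $\ell=\lambda(i)$ and $p=p(\ell)$, put $\xi_i=w_{p,\ell}^2\,\eps^{-\ell}x_i/\sigma_{p,\ell}$. Let
\[
\Psi=\psi+\eps^2,\qquad \mu=\max\Big\{\max_h\frac{|u(h)|}{\Psi(h)},\ \max_{i\in X}|\xi_i|\Big\}.
\]
We shall show that $\mu\le\alpha$. From \eqref{psi} we obtain
\begin{equation}
\eps^{-1}R_{s+1}^T\Psi_{s+1}\le\eps(\psi_s+2),\qquad R_s\Psi_{s-1}\le2\eps^{-6}\Psi_s .\label{super}
\end{equation}
In particular, every node $h$ satisfies
\begin{equation}
|a_h^Tc+u(h)|\le\eps\mu\,(\psi(h)+2).\label{hub}
\end{equation}

\subsection{Nodes outside the cover}

Call a node $h\notin H$ \emph{private} to $i\in X$ if it lies in the support of $q_{i,p(\ell),\ell}$, where $\ell=\lambda(i)$. By Lemma \ref{lem:props}(i), exactly one path counted in $m_\ell$ ends at such a node. In particular $i$ is unique. Also $\psi(h)\ge1$.

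\begin{lemma}\label{lem:leak}
Let $h\notin H$. If $h$ is private to $i$, then $|u(h)-\xi_i|\le\eps\mu\Psi(h)$. If $h$ is private to no atom, then $|u(h)|\le\eps\mu\Psi(h)$.
\end{lemma}

\begin{proof}
In cascade $p$, define
\[
v_s=w_s^2\Big(z_s-\eps^{-s}\sum_{i\text{ active},\ \lambda(i)>s}x_iq_{i,s}\Big),\qquad
f_s=\sum_{i\text{ active},\ \lambda(i)=s}\xi_i\sigma_sq_{i,s}.
\]
By Lemma \ref{lem:props}(i), $v_s$ is supported in $H$. Also $|f_s|\le\mu m_s$ and $f_{-p}=0$. Substituting in \eqref{A} gives $u_s=f_s+\eta_s-v_s$, where
\[
\eta_{-p}=w_{p,-p}^2\,\eps^p\sum_{i\in X\text{ inactive}}x_iq_{i,p,-p},\qquad
\eta_s=\omega^2\eps^{-1}R_sv_{s-1}\quad(s>-p).
\]
We claim that
\begin{equation}
|\eta_s|\le\omega\mu(\Psi_s+\zeta_s).\label{eta}
\end{equation}

First take $s=-p$, and write $L'=L_{p-1}$. An inactive $i\in X$ has level $\ell\le L'$. Hence $\sigma_{p(\ell),\ell}\le Q\Lambda_p(2D)^{L'}$ and $w_{p,-p}\le\omega^{L'+1}w_{p(\ell),\ell}$. Since $K_1/k_p\le4^{L'}D$, the definition \eqref{zeta} gives
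\[
|\eta_{-p}|\le\mu\,\omega^{2L'+2}\,QD\,(8D)^{L'}\zeta_{-p}\le\omega\mu\zeta_{-p}.
\]

Next suppose that \eqref{eta} holds in layer $s$. Then
\[
|v_s|\le|u_s|+|f_s|+|\eta_s|\le\mu(2\Psi_s+3D^2Q\zeta_s).
\]
Using \eqref{super} and $R_{s+1}\zeta_s\le2\zeta_{s+1}$, we obtain
\[
|\eta_{s+1}|\le\omega^2\eps^{-1}\mu\,(4\eps^{-6}\Psi_{s+1}+6D^2Q\zeta_{s+1}).
\]
By the choice of $\omega$, this proves \eqref{eta} in layer $s+1$.

Outside $H$ we have $v=0$ and $\zeta\le1\le\eps^{-2}\Psi$, so $|u-f|=|\eta|\le\eps\mu\Psi$. There $f$ equals $\xi_i$ at nodes private to $i$, and vanishes elsewhere.
\end{proof}

\subsection{Principal atoms}

\begin{lemma}\label{lem:principal}
If $i\in X$, then $|\xi_i|\le8\eps\alpha+69\eps\mu$. If $i$ is principal and $i\notin X$, then $|a_i^Tc|\le6\eps^2(\alpha+4\mu)$.
\end{lemma}

\begin{proof}
Put $\alpha'=\alpha+4\mu$. Every auxiliary atom has $|a_h^Tc|\le\alpha'$. This is clear in $H$, and follows from \eqref{hub} and $\psi<2$ outside $H$.

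Let $\ell=\lambda(i)$, and set $F_{p,s}=\eps^{-s}\ip{q_{i,p,s}}{u_{p,s}}$ and $F_{p,L_p+1}=0$. By \eqref{corr},
\[
a_i^Tc=\sum_pF_{p,-p},\qquad F_{p,s+1}-F_{p,s}=\eps^{-s}\sum_hq_{i,p,s}(h)\,a_h^Tc .
\]
Summing the second identity gives
\begin{equation}
|F_{p,-p}-F_{p,s}|\le2\alpha'\eps^{1-s}\qquad(-p\le s\le L_p+1).\label{tele}
\end{equation}

For a later cascade $p=p(\ell)+j$, take $s=\ell-j$. Lemma \ref{lem:props}(iii) gives $|F_{p,s}|\le4\mu\eps^{1-s}$, and so $|F_{p,-p}|\le3\alpha'\eps^{1-\ell+j}$. The later cascades thus contribute at most $6\alpha'\eps^{2-\ell}$ to $|a_i^Tc|$. If $i\notin X$, then $\ell=0$ and every cascade is a later one. This proves the second statement.

Now let $\ell\ge1$. For an earlier cascade $p<p(\ell)$, take $s=L_p+1\le\ell$ in \eqref{tele}. These values of $s$ are distinct, so the earlier cascades contribute at most $4\alpha'\eps^{1-\ell}$. In cascade $p(\ell)$, take $s=\ell$. Since $|a_i^Tc|\le\alpha$, we find that $|F_{p(\ell),\ell}|\le8\alpha'\eps^{1-\ell}$. With $q=q_{i,p(\ell),\ell}$, this says
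\[
|\ip qu|\le8\eps\alpha+32\eps\mu .
\]
On the other hand, Lemmas \ref{lem:props}(ii) and \ref{lem:leak}, with $\Psi<3$ outside $H$, give
\[
|\ip qu-\xi_i|\le\mu\ip q{\one_H}+\mu\ip q{\Psi\one_H}+3\eps\mu\le(11+23+3)\,\eps\mu .
\]
Adding the two bounds proves the first statement.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For $h\in H$, inequality \eqref{hub} and $\psi(h)\ge2$ give $|u(h)|/\Psi(h)\le\alpha/2+2\eps\mu$. For $h\notin H$, Lemmas \ref{lem:leak} and \ref{lem:principal} give $|u(h)|/\Psi(h)\le8\eps\alpha+70\eps\mu$. The same bound holds for each $|\xi_i|$. Hence
\[
\mu\le\alpha/2+70\eps\mu .
\]
Since $70\eps<1/2$, it follows that $\mu\le\alpha$.

Now $|\xi_i|\le77\eps\alpha$ for $i\in X$. By \eqref{hub} and Lemma \ref{lem:leak}, an auxiliary atom outside $T$ has
\[
|a_h^Tc|\le(77+3+4)\,\eps\alpha\le\theta\alpha .
\]
By Lemma \ref{lem:principal}, a principal atom outside $T$ has $|a_i^Tc|\le30\eps^2\alpha\le\theta\alpha$. This is \eqref{dual}.

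It remains to bound the coefficients. The quantities $1/w_{p,s}$, $\sigma_{p,s}$ and $\Psi$ are all at most $n^{O(1)}$. So $|\xi_i|\le\alpha$ gives $\|x\|_1\le n^{O(1)}\alpha$, and similarly $|u_s|/w_s^2\le n^{O(1)}\alpha$. By \eqref{A},
\[
\|z_{-p}\|_\infty\le\|x\|_1+n^{O(1)}\alpha,\qquad \|z_s\|_\infty\le\eps^{-1}\|z_{s-1}\|_\infty+n^{O(1)}\alpha .
\]
Each cascade has $O(\ln n)$ layers, and $\alpha\le2\|c\|_2$. We conclude that $\|(x,z)\|_2\le n^{O(1)}\|c\|_2$. Thus $A_T$ has full column rank and least singular value at least $n^{-O(1)}$, and $T$ is a cover of $S$ with $\erc(T)\le\theta$. \qed

\section{Unit-Norm Dictionaries}

Rescaling individual atoms changes ERC, so we cannot simply normalize $A$. For moderate redundancy, however, doubling each atom gives a unit-norm dictionary.

\begin{corollary}\label{cor:unit}
For each $\theta\in(0,1)$ there is $c>0$ such that the following holds for arbitrarily large $d$. There is a unit-norm dictionary of at least $3d/2$ atoms in $\mathbb R^d$ in which every nonempty set of at most $cd/\ln d$ atoms has a cover $T$ with $\erc(T)\le\theta$.
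\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main}(a) with $k=\lfloor n/(3C\ln n)\rfloor$, so that $A$ has at most $n/3$ rows. Add one coordinate vector $e_j$ for each atom, and form the $2n$ unit vectors
\[
a_j^\pm=\Big(\pm a_j,\ \sqrt{1-\|a_j\|_2^2}\;e_j\Big)
\]
in dimension at most $4n/3$. Given at most $k$ of them, cover their indices by a set $T$ for $A$, and take both $a_i^+$ and $a_i^-$ for each $i\in T$. These vectors form a basis of $\spn A_T\oplus\mathbb R^T$. For $j\notin T$, the projection of $a_j^\pm$ onto this space is
\[
\pm\sum_{i\in T}(A_T^\dag a_j)_i\,\frac{a_i^+-a_i^-}2 .
\]
The recovery coefficient is therefore unchanged.
\end{proof}

The coherence criterion reaches only sparsity $O(\sqrt d)$ at this redundancy.

\section{Matching Pursuit Algorithms}

Following \cite{GV}, a \emph{general pursuit} with weakness $\gamma\in(0,1]$ starts from $x=0$. At each step it selects an atom with $|a_j^Tr|\ge\gamma\|A^Tr\|_\infty$, where $r=y-Ax$. It may then change the coefficients of the atoms selected so far in any way. OMP uses least squares, while MP adds $a_j^Tr/\|a_j\|_2^2$ to $x_j$. The next result combines Theorem \ref{thm:main} with the argument of \cite{Tropp,GV}.

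\begin{theorem}\label{thm:mp}
Fix $0<\theta<\gamma\le1$. Let $A$ be as in Theorem \ref{thm:main}, and let $x_0$ be supported on one of the sets considered there, with cover $T$. Let $y=Ax_0+e$ with $\|e\|_2\le\delta$. Run a general pursuit of weakness $\gamma$, stopping as soon as $\|A^Tr\|_\infty\le\delta/(\gamma-\theta)$. Then, with $C'$ depending only on $\theta$ and $\gamma$:
\begin{enumerate}
\item[(i)] Every selected atom lies in $T$.
\item[(ii)] If the pursuit stops, then $\|x-x_0\|_2\le n^{C'}\delta$. OMP stops within $d$ steps.
\item[(iii)] After $t$ steps of MP, $\|x-x_0\|_2\le n^{C'}\big(\exp(-t/n^{C'})\,\|y\|_2+\delta\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the atoms selected so far lie in $T$. Then $r=r_T+e^\perp$, where $r_T\in\spn A_T$ and $e^\perp$ is the component of $e$ orthogonal to that span. Put $M=\|A^Tr\|_\infty$. By \eqref{dual}, an atom outside $T$ has correlation at most $\theta M+\delta$. This is less than $\gamma M$ unless the stopping rule applies, which proves (i).

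The error bound in (ii) follows from $A_T^TA_T(x_0-x)_T=A_T^T(r-e)$ and the singular value bound. OMP never selects an atom twice, so it stops within $|T|\le d$ steps.

An MP step changes only $r_T$, and reduces $\|r_T\|_2^2$ by at least
\[
\gamma^2\|A_T^Tr_T\|_\infty^2\ge\gamma^2n^{-2C}\|r_T\|_2^2/d .
\]
Since $\|A(x_0-x)\|_2\le\|r_T\|_2+\delta$ and $d\le n^{O(1)}$, part (iii) follows.
\end{proof}

In particular, take $\delta=0$ and the matrix of Theorem \ref{thm:main}(a). Plain MP, with no projection or pruning step, then converges to every $k$-sparse vector from $O(k\ln n)$ measurements. Each further digit of accuracy takes polynomially many steps.

\section{Conclusions}

We have shown that Plumbley's notion of eventual recovery is as strong, in order of dimension, as neighbourliness. There are atom sets of dimension $O(k\log n)$ in which every $k$-sparse support has a cover, and on which all greedy pursuits remain inside that cover. For any atom set, the least cover of a given support can be computed in polynomial time when it exists. Large covers are not generic, however, since Gaussian atom sets have none beyond order $\sqrt d$.

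The result has several limits. The constants and the exponent in the conditioning bound are very large, so the construction is not a practical design. The optimal order is proved for atoms of unequal norms, and we make no such claim for unit-norm dictionaries. Finally, when $k=n^{1-o(1)}$ and every atom may occur in the signal, a gap remains between $k\log(en/k)$ and $k\log n$. We do not know whether all supports of size proportional to $d$ can be covered when $n=2d$.

\end{document}
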